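# Nonnegative Sketches for Approximate Matrix Multiplication: Lower Bounds and a Near-Optimal Algorithm for Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate matrix multiplication (AMM) when the inputs are nonnegative and the sketch must be nonnegative too. Co-occurring directions (COD) approximates $X^\top Y$ to spectral error $\varepsilon\|X\|_F\|Y\|_F$ with $O(1/\varepsilon)$ rows, but it introduces negative entries. Row selection keeps the signs and uses $O(1/\varepsilon^2)$ rows. We show that this quadratic loss is unavoidable up to logarithms: nonnegative sketches, however they are computed, need $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ rows in the worst case. The bound is tight when one input has one-hot rows. For all inputs, $O(\varepsilon^{-2}/\log^{2/3}(1/\varepsilon))$ rows suffice. When the input rows have at most $s$ nonzero entries, the optimal size is $\min\{\sqrt s/\varepsilon,1/\varepsilon^2\}$ up to logarithmic factors, and we give a one-pass algorithm with $O(\sqrt s/\varepsilon)$ rows.

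## 1 Introduction

Many data streams consist of counts, such as the words in a sentence and the words in its translation. The product of two such data matrices is a table of co-occurrences, and it is often too large to store. A nonnegative factorization is a useful summary of this table, because it never predicts a negative count and it can be read as a mixture of topics (Hofmann 1999; Lee and Seung 1999).

This paper considers the following problem. Given $X\in\mathbb R_+^{n\times d_x}$ and $Y\in\mathbb R_+^{n\times d_y}$, find $A\in\mathbb R_+^{m\times d_x}$ and $B\in\mathbb R_+^{m\times d_y}$ such that
$$\|X^\top Y-A^\top B\|_2\le\varepsilon\|X\|_F\|Y\|_F .$$
We call $(A,B)$ a *nonnegative sketch of size $m$*, and we ask how large $m$ has to be.

Without the sign constraint the answer is $\Theta(1/\varepsilon)$. Frequent directions (FD) attains it for $X=Y$ (Liberty 2013; Ghashami et al. 2016). Ye, Luo, and Zhang (2016) extended FD to products, and Mroueh, Marcheret, and Goel (2017) proposed COD. Luo et al. (2021) sharpened the error bound of COD with a Ky Fan norm term and proved a matching space lower bound. They also gave a sparse variant, as did Wan and Zhang (2020). Later work covers sliding windows (Yao, Chen, and Chen 2025; Xian et al. 2025).

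All these methods use singular vectors, which have mixed signs. Yet every dataset in the experiments of Luo et al. consists of bag-of-words counts, with about 17 to 33 nonzero entries per row on average. It is natural to ask whether COD has a nonnegative counterpart on such data, and whether the sparsity helps.

To our knowledge, the best nonnegative sketches so far select and rescale $O(1/\varepsilon^2)$ input rows (Drineas, Kannan, and Mahoney 2006; Cohen, Nelson, and Woodruff 2016). De las Cuevas, Klingler, and Netzer (2021) obtained bounds of the same type for approximate nonnegative rank from the approximate Carathéodory theorem. That theorem is tight for a prescribed dictionary (Mirrokni et al. 2017), but a sketch may use arbitrary nonnegative vectors. Lower bounds on approximate nonnegative rank are known in the Frobenius norm (Fawzi and Parrilo 2015) and for entrywise error (Kol et al. 2019). In the Frobenius norm, however, even signed sketches need $\Omega(1/\varepsilon^2)$ rows. In the spectral norm we know of no earlier bound beyond the $\Omega(1/\varepsilon)$ that follows from rank alone.

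In this paper, we close the gap between $1/\varepsilon$ and $1/\varepsilon^2$ up to logarithmic factors, at every level of sparsity. The table gives the worst-case value of $\varepsilon$ for sketches of size $m$, up to absolute constants.

| Sketch | Nonnegative inputs | Lower bound | Upper bound |
|---|---|---|---|
| signed (known) | arbitrary | $1/m$ | $1/m$ |
| nonnegative (known) | arbitrary | $1/m$ | $1/\sqrt m$ |
| nonnegative | arbitrary | $1/(\sqrt m\log m)$ | $1/(\sqrt m\log^{1/3}m)$ |
| nonnegative | one nonzero per row of $Y$ | $1/(\sqrt m\log m)$ | $1/(\sqrt m\log m)$ |
| nonnegative | $s$ nonzeros per row, $2\le s\le m$ | $\sqrt s/(m\log^{3/2}s)$ | $\sqrt s/m$ |

The lower bound is the main result, and it also holds for covariance sketching. We further show that the Ky Fan bound of Luo et al. has no nonnegative analogue at any sketch size. The results are theoretical, and we have not optimized the constants.

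Section 2 gives notation and background. Section 3 improves the upper bound for dense inputs, and Section 4 proves the lower bounds. Section 5 presents the sparse algorithm, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm $\|M\|_{(k)}$ is the sum of the $k$ largest singular values. For a vector, $\|x\|$ is the Euclidean norm and $x(u)$ is the $u$-th entry. The matrix $M_+$ is the entrywise positive part of $M$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

Define
$$\operatorname{err}_m(M)=\min\{\|M-A^\top B\|_2:\ A,B\ge0\text{ have }m\text{ rows}\}.$$
The minimum is attained, since each nonnegative rank-one term is bounded entrywise by the sum. This quantity is invariant under transposition and does not increase on passing to a submatrix. It is 1-Lipschitz in the spectral norm. Stacking sketches gives
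$$\operatorname{err}_{m+m'}(M+M')\le\operatorname{err}_m(M)+\operatorname{err}_{m'}(M').$$

For inputs $X,Y$, let $w_t$ be the product of the norms of their $t$-th rows. We discard rows with $w_t=0$, and let $x_t,y_t$ be the remaining rows scaled to unit length. Then
$$X^\top Y=\sum_t w_tx_ty_t^\top,\qquad \omega:=\sum_tw_t\le\|X\|_F\|Y\|_F. \tag{1}$$

We often use Maurey's argument (Pisier 1981). If a random matrix has Frobenius norm at most $R$, then the average of $T$ independent copies has mean squared Frobenius distance at most $R^2/T$ from the expectation.

### 2.2 Sketching Algorithms for AMM

The following bound is our benchmark.

**Lemma 1 (Luo et al. 2021).** *In one pass, COD computes signed matrices $A,B$ with $2m$ rows such that, for all $k<m$,*
$$\|X^\top Y-A^\top B\|_2\le\frac{\|X\|_F\|Y\|_F-\|X^\top Y\|_{(k)}}{m-k}.$$

The next result extends the sparsification theorem of Batson, Spielman, and Srivastava (2012).

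**Lemma 2 (Cohen, Nelson, and Woodruff 2016).** *For $k\ge1$ and $\xi\in(0,1/2)$, a deterministic polynomial-time algorithm finds a diagonal matrix $\Pi$ with at most $C_0k/\xi^2$ nonzero entries such that*
$$\|(\Pi X)^\top\Pi Y-X^\top Y\|_2\le\xi\sqrt{(\|X\|_2^2+\|X\|_F^2/k)(\|Y\|_2^2+\|Y\|_F^2/k)} .$$

We may take $\Pi\ge0$, since only $\Pi^2$ enters. Suppose that $X,Y\ge0$ have Frobenius norm at most $1$ and spectral norm at most $\rho\le1$. Take $k=\lceil\rho^{-2}\rceil$ and $\xi=\sqrt{C_0k/m}$, and use the zero sketch if $\xi\ge1/2$. In both cases the error is at most $2\xi\rho^2$. This gives, in polynomial time, a sketch witnessing
$$\operatorname{err}_m(X^\top Y)\le C\rho/\sqrt m. \tag{2}$$

## 3 Sharper Upper Bounds for Dense Inputs

In this section, we improve on the rate $1/\sqrt m$. A sample leaves a residual of Frobenius norm about $1/\sqrt m$. We bias the sample downwards so that the residual is almost nonnegative, and then sketch the residual again. This needs two lemmas.

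**Lemma 3.** *If $D\ge0$ and $m\ge2$, then $\operatorname{err}_m(D)\le3\|D\|_F/\log m$.*

Lemma 3 is a regularity statement in the spirit of Frieze and Kannan (1999), and we use it only as a tool. The next lemma carries out the biased sampling.

**Lemma 4.** *Let $(x,y)$ be a finitely supported random pair of nonnegative vectors of norm at most $1$. Suppose that $x\le\tau\alpha$ entrywise, where $\tau\ge1$ and $\alpha$ is a fixed vector with $\|\alpha\|\le1$. Then, for $m\ge3$,*
$$\operatorname{err}_{2m}(\mathbb E\,xy^\top)\le6\sqrt{\frac{\tau}{m\log m}} .$$

**Theorem 1.** *For all $X,Y\ge0$ and $m\ge2$,*
$$\operatorname{err}_m(X^\top Y)\le\frac{C\|X\|_F\|Y\|_F}{\sqrt m\,\log^{1/3}m}.$$
*If every row of $Y$ has at most $s$ nonzero entries, then also*
$$\operatorname{err}_m(X^\top Y)\le\frac{C\sqrt s\,\|X\|_F\|Y\|_F}{\sqrt m\,\log m}.$$

*Proof.* The zero sketch handles bounded $m$. So it suffices to prove the bounds for $m\ge3$ with sketches of size at most $5m$.

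By (1), $X^\top Y=\omega\,\mathbb E\,xy^\top$ for a random pair of nonnegative unit vectors. Let $\alpha_u^2=\mathbb E\,x(u)^2$ and $\tau=\log^{1/3}m$. Write $x=x^{\rm lo}+x^{\rm hi}$, where $x^{\rm hi}$ keeps the entries with $x(u)>\tau\alpha_u$. Split $y$ in the same way, using its own second moments. Then
$$\mathbb E\,xy^\top=\mathbb E\,x^{\rm lo}y^\top+\mathbb E\,x^{\rm hi}(y^{\rm lo})^\top+\mathbb E\,x^{\rm hi}(y^{\rm hi})^\top .$$
Lemma 4 applies to the first term and to the transpose of the second. Each has a sketch of size $2m$ with error at most $6/(\sqrt m\log^{1/3}m)$.

For a unit vector $\theta$, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\langle\theta,x^{\rm hi}\rangle^2\le\sum_u\theta(u)^2\,\mathbb P(x(u)>\tau\alpha_u)\le\tau^{-2}.$$
The same holds for $y^{\rm hi}$. Hence (2) applies to the third term with $\rho=1/\tau$, and the first bound follows.

For the second bound, write $Y=Y_1+Y_2$, where $Y_1$ keeps the $m$ columns of largest norm. The matrix $X^\top Y_1$ has an exact nonnegative sketch of size $m$. Each column of $Y_2$ has squared norm at most $\|Y\|_F^2/m$. Applying Cauchy–Schwarz within each row gives $\|Y_2\|_2^2\le s\|Y\|_F^2/m$. Thus $\|X^\top Y_2\|_F\le\sqrt{s/m}\,\|X\|_F\|Y\|_F$, and Lemma 3 finishes the proof. ∎

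Theorem 1 is an existence statement. Its bounds can be met in one pass if post-processing time is ignored: run COD and return the best nonnegative sketch of its output. This adds at most $2\|X\|_F\|Y\|_F/m$ to the optimal error. The obstruction in the next section therefore concerns the number of nonnegative factors, and it holds regardless of memory or time.

## 4 Size Lower Bounds Analysis

In this section, we construct inputs with no good nonnegative sketch. We first show that $N$ random unit vectors cannot be rebuilt from $N/16$ other vectors when the total weight is limited.

**Lemma 5.** *For $N\ge100$ and $r\ge1$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^r$ with the following property. If $p\le N/16$, $z_1,\dots,z_p\in\mathbb R^r$ and $\Lambda\in\mathbb R_+^{N\times p}$ satisfy*
$$\sum_{i,k}\Lambda_{ik}\|z_k\|\le\frac N{40}\sqrt{\frac r{\log N}},$$
*then $\sum_i\big\|u_i-\sum_k\Lambda_{ik}z_k\big\|\ge N/64$.*

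The proof discretizes and counts, as Rothvoss (2013) did for extended formulations. Here we discretize only the coefficients at first, and treat the dictionary as a linear subspace.

We turn these vectors into a matrix by recording their signs against Gaussian vectors. Set
$$r=\lceil(2000\log N)^2\rceil,\qquad N'=\lceil Nr/\log N\rceil,\qquad\eta=10^{-4}/\sqrt r. \tag{3}$$
Thus $N'=\Theta(N\log N)$ and $\eta=\Theta(1/\log N)$.

**Lemma 6.** *There is an absolute constant $N_0$ such that, for each $N\ge N_0$, some $H\in\{0,1\}^{N\times N'}$ satisfies*
$$\|H-A^\top B-F\|_2>\eta\sqrt{NN'}$$
*whenever $A,B\ge0$ have at most $N/16$ rows and $F\ge0$ has entry sum at most $6\eta NN'$.*

Lemma 6 is the key step. The error stays within a logarithmic factor of $\|H\|_F$ even when the sketch size is a constant fraction of $N$. A signed sketch of size $\lfloor N/16\rfloor$ has error $O(\|H\|_F/\sqrt N)$. The extra matrix $F$ lets us take direct sums, which gives sparse instances.

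**Theorem 2.** *Let $m\ge2$. There are inputs $X\ge0$ and $Y=I_n$, with $n\le49m$ and $d_x\le Cm\log m$, such that*
$$\operatorname{err}_m(X^\top Y)\ge\frac{c\,\|X\|_F\|Y\|_F}{\sqrt m\,\log m}.$$
*For every $2\le s\le m$, there are inputs of this form with at most $s$ nonzero entries per row such that*
$$\operatorname{err}_m(X^\top Y)\ge\frac{c\sqrt s\,\|X\|_F\|Y\|_F}{m\log^{3/2}s}.$$

*Proof.* Fix $N_0\le N\le m$, and let $g=\lceil48m/N\rceil\le49m/N$. Let $X$ be block diagonal with $g$ copies of the matrix $H$ from Lemma 6, and let $Y=I_{gN}$. We claim that
$$\operatorname{err}_m(X^\top Y)=\operatorname{err}_m(X)>\eta\sqrt{NN'}. \tag{4}$$

Suppose instead that $\widehat X=\sum_{k\le m}a_kb_k^\top$, with $a_k,b_k\ge0$, satisfies $\|X-\widehat X\|_2\le\eta\sqrt{NN'}$. Let $\alpha_{kj}$ and $\beta_{kj}$ be the entry sums of the $j$-th blocks of $a_k$ and $b_k$.

The entries of $\widehat X-X$ sum to at most $g\eta NN'$ in absolute value. The entries of each of its diagonal blocks sum to at most $\eta NN'$ in absolute value. Since $X$ vanishes off the diagonal blocks,
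$$\sum_k\sum_{j\ne j'}\alpha_{kj}\beta_{kj'}\le2g\eta NN' .$$

Assign term $k$ to a block $\pi(k)$ that maximizes $\beta_{kj}$. Let $F_j\ge0$ be the contribution to the $j$-th diagonal block from the terms assigned elsewhere. The entry sums of all the $F_j$ add up to
$$\sum_k\sum_{j\ne\pi(k)}\alpha_{kj}\beta_{kj}\le\sum_k\sum_{j\ne\pi(k)}\alpha_{kj}\beta_{k\pi(k)}\le2g\eta NN' .$$

At most $g/3$ blocks are assigned more than $3m/g$ terms. At most $g/3$ blocks have an $F_j$ with entry sum above $6\eta NN'$. Hence some block has neither property. Since $3m/g\le N/16$, restricting to that block contradicts Lemma 6. This proves (4).

We have $\|X\|_F\|Y\|_F\le gN\sqrt{N'}$, so
$$\frac{\operatorname{err}_m(X^\top Y)}{\|X\|_F\|Y\|_F}\ge\frac{\eta}{g\sqrt N}\ge\frac{c\sqrt N}{m\log N}.$$
Also $n=gN\le49m$ and $d_x=gN'\le Cm\log m$, and each row has at most $N'$ nonzero entries.

For the first bound, take $N=m$. For the second, take the largest $N$ with $N'\le s$, so that $N=\Theta(s/\log s)$. If $m$ or $s$ is too small for this choice to satisfy $N\ge N_0$, use $X=Y=I_{2m}$. Its relative error is at least $1/(2m)$ by rank, which suffices after decreasing $c$. ∎

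The same bounds hold for covariance sketching. The matrix $Z=[X/\|X\|_F,\ Y/\|Y\|_F]$ has $\|Z\|_F^2=2$ and at most one more nonzero entry per row than $X$. The normalized product is a submatrix of $Z^\top Z$. Hence FD has no nonnegative counterpart either.

We next consider the refinement in Lemma 1. It fails for nonnegative sketches even if the factor $1/(m-k)$ is replaced by an arbitrary function of $m$.

**Theorem 3.** *For every $m\ge1$ and $K>0$, there is $Z\ge0$ such that*
$$\operatorname{err}_m(Z^\top Z)>K\big(\|Z\|_F^2-\|Z^\top Z\|_{(3)}\big).$$

*Proof.* We use the matrix $G_{ij}=(i-j)^2$ of order $N=2^m+1$, studied by Beasley and Laffey (2009). It has rank at most three. If $G=A^\top B$ for a nonnegative sketch of size $m$, then two columns of $A$ have the same support. Two rows of $G$ then have the same zero set, which is false. Therefore $\gamma=\operatorname{err}_m(G)>0$.

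Let $Z=[G,\ tI_N]$ with $t>0$. The matrix $Z^\top Z$ contains $tG$ as a submatrix, so $\operatorname{err}_m(Z^\top Z)\ge t\gamma$. The expression in parentheses is the squared Frobenius distance from $Z$ to the matrices of rank at most three. It is at most $t^2N$. Now take $t<\gamma/(KN)$. ∎

## 5 Anchored Co-Occurrence Sketch

In this section, we give a one-pass algorithm that matches the sparse bound of Theorem 2 up to its logarithmic factor.

### 5.1 The Algorithm

The algorithm records exact co-occurrences for frequent coordinates, which we call anchors, and samples everything else. It finds the anchors with weighted counters in the style of Misra and Gries (1982). An anchor is tracked exactly from the time it enters its table, as in sample-and-hold (Estan and Varghese 2002). The stored entry times let us remove the tracked part from the samples at the end.

---
**Algorithm 1** Table Update $(\mathcal T,t,w,x,y)$

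1. For each $u$ with $x(u)>0$:
   - if $u\notin\mathcal T$, insert it with counter $0$, entry time $t$ and stored vector $0$;
   - add $w\|x\|_1x(u)$ to its counter, and add $w\,x(u)\,y$ to its stored vector.
2. If $|\mathcal T|>2m$:
   - subtract the $(m+1)$-th largest counter from all counters;
   - delete every coordinate whose counter is no longer positive.
---

---
**Algorithm 2** Anchored Co-Occurrence Sketch (ACS)

**Input:** $X,Y\ge0$, size parameter $m$, failure probability $\delta$.

1. Create empty tables $\mathcal T_x,\mathcal T_y$ and $\ell=\lceil10m\log(2(d_x+d_y)/\delta)\rceil$ empty slots. Set $\omega\gets0$.
2. For each row $(w_t,x_t,y_t)$ as in (1):
   - run Algorithm 1 on $(\mathcal T_x,t,w_t,x_t,y_t)$ and on $(\mathcal T_y,t,w_t,y_t,x_t)$;
   - set $\omega\gets\omega+w_t$;
   - overwrite each slot independently with $(t,x_t,y_t)$, with probability $w_t/\omega$.
3. Let $t_u,p_u$ be the entry time and stored vector of $u\in\mathcal T_x$. Let $t'_v,q_v$ be those of $v\in\mathcal T_y$. Absent coordinates have entry time $\infty$.
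4. For each $u\in\mathcal T_x$ and $v\in\mathcal T_y$, set $q_v(u)\gets0$ if $t_u\le t'_v$, and set $p_u(v)\gets0$ otherwise.
5. In each slot, form $x'_t(u)=x_t(u)\mathbf 1[t<t_u]$ and $y'_t(v)=y_t(v)\mathbf 1[t<t'_v]$. Let $\widetilde X,\widetilde Y$ have rows $x'_t/\sqrt\ell$ and $y'_t/\sqrt\ell$.
6. Compute the size-$m$ sketch $(\widetilde A,\widetilde B)$ of $\widetilde X^\top\widetilde Y$ given by (2), with $\rho=\max\{\|\widetilde X\|_2,\|\widetilde Y\|_2\}$.

**Output:** the row pairs $(\mathbf e_u,p_u)$ for $u\in\mathcal T_x$, the row pairs $(q_v,\mathbf e_v)$ for $v\in\mathcal T_y$, and $(\omega\widetilde A,\widetilde B)$.

---

Here $\mathbf e_u$ is a standard basis vector.

### 5.2 Analysis of Error Bound

The error depends only on an average form of sparsity. Define
$$\bar s=\frac1\omega\max\Big\{\sum_tw_t\|x_t\|_1^2,\ \sum_tw_t\|y_t\|_1^2\Big\}.$$
If all rows have at most $s$ nonzero entries, then $1\le\bar s\le s$. For the analysis, define $x'_t,y'_t$ as in step 5 for every $t$. These vectors do not depend on the random choices.

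**Lemma 7.** *Let $P=\sum_{u\in\mathcal T_x}\mathbf e_up_u^\top+\sum_{v\in\mathcal T_y}q_v\mathbf e_v^\top$ after step 4. Then*
$$X^\top Y-P=\sum_tw_tx'_ty_t'^\top .$$
*Moreover, $\sum_tw_tx'_tx_t'^\top$ and $\sum_tw_ty'_ty_t'^\top$ both have spectral norm at most $\omega\bar s/m$.*

**Theorem 4.** *Algorithm 2 outputs a nonnegative sketch of size at most $5m$. With probability at least $1-\delta$,*
$$\|X^\top Y-A^\top B\|_2\le\frac{C\sqrt{\bar s}}m\|X\|_F\|Y\|_F .$$

*Proof.* Each table ends with at most $2m$ coordinates, and all output entries are nonnegative. The slots are independent, and each holds row $t$ with probability $w_t/\omega$.

Let $z_t$ be the concatenation of $x'_t$ and $y'_t$, and let $\Sigma=\omega^{-1}\sum_tw_tz_tz_t^\top$. Then $\|z_t\|^2\le2$, and Lemma 7 gives $\|\Sigma\|_2\le2\bar s/m$. For a sampled $z$, the matrix $S=zz^\top-\Sigma$ satisfies $\|S\|_2\le2$ and $\|\mathbb ES^2\|_2\le4\bar s/m$.

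Let $\widehat\Sigma$ be the average of $zz^\top$ over the slots. The matrix Bernstein inequality (Tropp 2012, Theorem 1.4) gives
$$\mathbb P(\|\widehat\Sigma-\Sigma\|_2\ge\xi)\le2(d_x+d_y)\exp\Big(-\frac{\ell\xi^2}{8\bar s/m+4\xi/3}\Big).$$
For $\xi=\sqrt{\bar s}/m\le\bar s/m$, the right-hand side is at most $2(d_x+d_y)e^{-\ell/(10m)}\le\delta$.

Assume that $\|\widehat\Sigma-\Sigma\|_2<\xi$. The off-diagonal block and Lemma 7 give
$$\|X^\top Y-P-\omega\widetilde X^\top\widetilde Y\|_2\le\omega\sqrt{\bar s}/m .$$
The diagonal blocks give $\rho^2\le3\bar s/m$. Since $\widetilde X$ and $\widetilde Y$ have Frobenius norm at most $1$, inequality (2) shows that step 6 adds error at most $C\omega\sqrt{\bar s}/m$. Finally, use (1). ∎

Combining the bounds determines the sketch size in all regimes.

**Corollary 1.** *Let $\varepsilon\le1/2$ and $s\ge2$. Consider nonnegative inputs with $d_x=d_y=d$ and at most $s$ nonzero entries per row, and put*
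$$m^*=\min\{\sqrt s/\varepsilon,\ 1/\varepsilon^2,\ d\}.$$
*The smallest size that guarantees error $\varepsilon\|X\|_F\|Y\|_F$ on all such inputs is $O(m^*)$ and $\Omega(m^*/\log^3(1/\varepsilon))$.*

*Proof.* The three upper bounds come from Theorem 4, from (2), and from the exact sketch $(I_d,X^\top Y)$.

For the lower bound, let $m=\lfloor c'm^*/\log^3(1/\varepsilon)\rfloor$ with $c'$ small. We may assume $m\ge2$. Then $\log m\le2\log(1/\varepsilon)$. Apply the second part of Theorem 2 with sparsity $\min\{s,m\}$. For small enough $c'$, the instance fits in dimension $d$ and its relative error exceeds $\varepsilon$. ∎

### 5.3 Complexity Analysis

We count real arithmetic operations and store sparse vectors in hash tables. Suppose that each row has at most $s\le m$ nonzero entries. A table then never holds more than $3m$ coordinates, so the pass uses
$$O\big(m(d_x+d_y)+ms\log((d_x+d_y)/\delta)\big)$$
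words.

Updating the stored vectors costs $O(s^2)$ per row. A pruning step costs $O(m)$ and deletes at least $m$ coordinates, so its cost can be charged to insertions. The slots cost $O(\ell)$ per row if they hold pointers. The pass therefore takes $O(n(s^2+\ell))$ expected time. Apart from writing the output, steps 3–6 take time polynomial in $\ell$.

## 6 Conclusion

In this paper, we determined the cost of keeping an AMM sketch nonnegative, up to logarithmic factors. On dense inputs the sketch size of COD is essentially squared. On $s$-sparse inputs it grows by a factor of about $\min\{\sqrt s,1/\varepsilon\}$, and a one-pass algorithm attains the sparse rate. When one input is one-hot, the optimal error is $\Theta(1/(\sqrt m\log m))$.

Two gaps in the error remain: a factor $\log^{2/3}m$ for general dense inputs and a factor $\log^{3/2}s$ for sparse inputs. It would also be interesting to find an efficient deterministic algorithm with the guarantee of Theorem 4.

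## References

- Batson, J.; Spielman, D.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Beasley, L.; and Laffey, T. 2009. Real rank versus nonnegative rank. *Linear Algebra Appl.*
- Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Choromanski, K.; et al. 2021. Rethinking attention with Performers. In *ICLR*.
- Cohen, M.; Nelson, J.; and Woodruff, D. 2016. Optimal approximate matrix product in terms of stable rank. In *ICALP*. arXiv:1507.02268.
- Davidson, K.; and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.
- De las Cuevas, G.; Klingler, A.; and Netzer, T. 2021. Approximate tensor decompositions: disappearance of many separations. arXiv:2004.10219.
- Drineas, P.; Kannan, R.; and Mahoney, M. 2006. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*
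- Estan, C.; and Varghese, G. 2002. New directions in traffic measurement and accounting. In *SIGCOMM*.
- Fawzi, H.; and Parrilo, P. 2015. Lower bounds on nonnegative rank via nonnegative nuclear norms. *Math. Program.*
- Frieze, A.; and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica*.
- Ghashami, M.; Liberty, E.; Phillips, J.; and Woodruff, D. 2016. Frequent directions: simple and deterministic matrix sketching. *SIAM J. Comput.*
- Hofmann, T. 1999. Probabilistic latent semantic analysis. In *UAI*.
- Kol, G.; Moran, S.; Shpilka, A.; and Yehudayoff, A. 2019. Approximate nonnegative rank is equivalent to the smooth rectangle bound. *Comput. Complexity*.
- Lee, D.; and Seung, H. S. 1999. Learning the parts of objects by non-negative matrix factorization. *Nature*.
- Liberty, E. 2013. Simple and deterministic matrix sketching. In *KDD*.
- Luo, L.; Chen, C.; Xie, G.; and Ye, H. 2021. Revisiting co-occurring directions: sharper analysis and efficient algorithm for sparse matrices. In *AAAI*. arXiv:2009.02553.
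- Mirrokni, V.; Paes Leme, R.; Vladu, A.; and Wong, S. 2017. Tight bounds for approximate Carathéodory and beyond. In *ICML*.
- Misra, J.; and Gries, D. 1982. Finding repeated elements. *Sci. Comput. Program.*
- Mroueh, Y.; Marcheret, E.; and Goel, V. 2017. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*.
- Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rothvoss, T. 2013. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*
- Rothvoss, T. 2014. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wan, Y.; and Zhang, L. 2020. Approximate multiplication of sparse matrices with limited space. arXiv:2009.03527.
- Xian, H.; Guo, Q.; Zhang, J.; and Wang, S. 2025. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940.
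- Yao, Z.; Chen, M.; and Chen, C. 2025. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830.
- Ye, Q.; Luo, L.; and Zhang, Z. 2016. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *IJCAI*.

## A The Proof of Lemma 3

We work with the dual of the nonnegative nuclear norm of Fawzi and Parrilo (2015). We round a factorization with a Gaussian vector, as in Rothvoss (2014), using the positive random features of Choromanski et al. (2021).

*Proof.* Assume $\|D\|_F=1$, and let $\lambda=\frac14\log m$. Let $\mathcal C$ be the convex hull of the matrices $ab^\top$ with $a,b\ge0$ of norm at most $1$. Put $h(W)=\max_{G\in\mathcal C}\langle W,G\rangle\ge0$. We first show that every $W$ with $\|W\|_*\le1$ satisfies
$$\|W_+\|_F\le\frac1{e\lambda}+\frac{e^\lambda}2h(W). \tag{5}$$

By the singular value decomposition, $W_{ij}=\alpha_i\beta_jf_{ij}$ with $f_{ij}=\langle p_i,q_j\rangle$. Here $p_i,q_j$ are unit vectors, and $\alpha,\beta\ge0$ have norm at most $1$. For a standard Gaussian vector $g$, define
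$$a(i)=\alpha_ie^{\sqrt\lambda\langle g,p_i\rangle-\lambda/2},\qquad b(j)=\beta_je^{\sqrt\lambda\langle g,q_j\rangle-\lambda/2}.$$
Then $\mathbb E\,a(i)b(j)=\alpha_i\beta_je^{\lambda f_{ij}}$, and both $\mathbb E\|a\|^2$ and $\mathbb E\|b\|^2$ are at most $e^\lambda$. Hence
$$\sum_{i,j}\alpha_i^2\beta_j^2f_{ij}e^{\lambda f_{ij}}=\mathbb E\,a^\top Wb\le e^\lambda h(W).$$
Every real $f$ satisfies $fe^{\lambda f}\ge e\lambda f_+^2-1/(e\lambda)$. It follows that
$$\|W_+\|_F^2\le\frac1{(e\lambda)^2}+\frac{e^\lambda h(W)}{e\lambda},$$
which implies (5).

Let $\nu=e^\lambda/2$. Since $D\ge0$, we have $\langle W,D\rangle\le\|W_+\|_F$. The minimax theorem and (5) give
$$\min_{G\in\nu\mathcal C}\|D-G\|_2=\max_{\|W\|_*\le1}\big(\langle W,D\rangle-\nu h(W)\big)\le\frac1{e\lambda}.$$
By Maurey's argument, the minimizer is within Frobenius distance $\nu/\sqrt m$ of a sum of $m$ nonnegative rank-one matrices. Therefore
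$$\operatorname{err}_m(D)\le\frac4{e\log m}+\frac1{2m^{1/4}}\le\frac6{e\log m}\le\frac3{\log m}.\qquad∎$$

## B The Proof of Lemma 4

The logarithmic truncation below is borrowed from the mean estimator of Catoni (2012).

*Proof.* Let $M=\mathbb E\,xy^\top$ and $\beta_v^2=\mathbb E\,y(v)^2$, so $\|\beta\|\le1$. Discard the coordinates with $\alpha_u=0$ or $\beta_v=0$. For $\gamma>0$, define
$$\tilde y(v)=\frac{\beta_v}\gamma\log\Big(1+\frac{\gamma y(v)}{\beta_v}\Big).$$
Then $\tilde y\ge0$ and $0\le y(v)-\tilde y(v)\le\gamma y(v)^2/(2\beta_v)$.

Let $\widehat M$ be the average of $m$ independent copies of $x\tilde y^\top$. Column $v$ of $M-\mathbb E\widehat M$ has norm at most $\gamma\beta_v/2$. Together with Maurey's argument, this gives
$$\mathbb E\|M-\widehat M\|_F\le\gamma/2+1/\sqrt m. \tag{6}$$

Fix $u,v$, and let $\theta=\gamma/(\tau\alpha_u\beta_v)$. Since $x(u)/(\tau\alpha_u)\in[0,1]$, Bernoulli's inequality gives
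$$e^{\theta x(u)\tilde y(v)}=\Big(1+\frac{\gamma y(v)}{\beta_v}\Big)^{x(u)/(\tau\alpha_u)}\le1+\theta x(u)y(v).$$
The left-hand side therefore has expectation at most $e^{\theta M_{uv}}$. By independence, $\mathbb E\,e^{\theta m(\widehat M_{uv}-M_{uv})}\le1$.

Since $t_+^2\le e^t$ for all real $t$, we get $\mathbb E(\widehat M_{uv}-M_{uv})_+^2\le(\theta m)^{-2}$. Summing over $u$ and $v$ gives
$$\mathbb E\|(\widehat M-M)_+\|_F\le\frac\tau{\gamma m}. \tag{7}$$

For every outcome,
$$M=\widehat M+(M-\widehat M)_+-(\widehat M-M)_+ .$$
Keep the first term exactly, apply Lemma 3 to the second, and drop the third. Taking expectations and using (6) and (7),
$$\operatorname{err}_{2m}(M)\le\frac3{\log m}\Big(\frac\gamma2+\frac1{\sqrt m}\Big)+\frac\tau{\gamma m}.$$
The choice $\gamma=\sqrt{\tau\log m/m}$ proves the lemma. ∎

## C The Proof of Lemma 5

*Proof.* By padding, we may take $p=\lfloor N/16\rfloor$. Put
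$$L=\frac N{40}\sqrt{\frac r{\log N}},\qquad T=\lceil64L^2/N\rceil .$$
There are at most $N^{2T}$ nonnegative integer matrices $K$ of size $N\times p$ with entry sum $T$. Each defines a subspace $E_K=\{KZ:Z\in\mathbb R^{p\times r}\}$ of dimension at most $Nr/16$.

We first find a matrix $U\in\mathbb R^{N\times r}$ with unit rows whose Frobenius distance from every $E_K$ exceeds $\sqrt N/4$. Give $U$ independent uniform entries $\pm1/\sqrt r$, so that $\|U\|_F=\sqrt N$. The ball of radius $\sqrt N$ in $E_K$ has a $(\sqrt N/4)$-net of size at most $9^{Nr/16}$.

If $U$ is within $\sqrt N/4$ of $E_K$, then $\|U-G\|_F\le\sqrt N/2$ for some net point $G$, and $G\ne0$. This implies
$$2\langle U,G\rangle\ge\tfrac34N+\|G\|_F^2\ge\sqrt{3N}\,\|G\|_F .$$
By Hoeffding's inequality, this event has probability at most $e^{-3Nr/8}$ for fixed $G$. The total failure probability is at most
$$N^{2T}\,9^{Nr/16}\,e^{-3Nr/8}\le\exp(0.08Nr+2\log N-0.23Nr)<1 .$$
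Fix a successful $U$, and let $u_i$ be its rows.

Suppose that $\Lambda$ and $z_1,\dots,z_p$ violate the lemma, and let $Z$ have rows $z_k$. After rescaling, the $z_k$ are unit vectors and the entries of $\Lambda$ sum to at most $L$.

Set row $i$ of $\Lambda$ to zero whenever its error $\|u_i-\sum_k\Lambda_{ik}z_k\|$ exceeds $1$. No error increases, and all errors are now at most $1$. Hence $\|U-\Lambda Z\|_F^2<N/64$. In particular, the entry sum $L'\le L$ of $\Lambda$ is positive.

Draw $T$ independent pairs $(i,k)$ with probabilities $\Lambda_{ik}/L'$, and let $K$ count their occurrences. By Maurey's argument, some outcome satisfies
$$\Big\|\frac{L'}TKZ-\Lambda Z\Big\|_F^2\le\frac{L^2}T\le\frac N{64}.$$
Then $U$ is within $\sqrt N/4$ of $E_K$, which is a contradiction. ∎

## D The Proof of Lemma 6

*Proof.* Use the parameters (3) and the vectors $u_i$ of Lemma 5. Let $V\in\mathbb R^{N'\times r}$ have independent standard Gaussian rows $v_j$. Define
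$$H_{ij}=\mathbf 1[\langle u_i,v_j\rangle>0],\qquad\kappa=\sqrt{2\pi}.$$

**Step 1: choosing $V$.** We have $\kappa\,\mathbb E[H_{ij}v_j]=u_i$. The vector $\frac\kappa{N'}\sum_jH_{ij}v_j$ thus has mean squared distance at most $\kappa^2r/N'\le\kappa^2\log N/N$ from $u_i$. By Markov's inequality, with probability tending to one as $N\to\infty$,
$$\sum_i\Big\|u_i-\frac\kappa{N'}\sum_jH_{ij}v_j\Big\|\le\frac N{256}. \tag{8}$$

Let $q=\lfloor r/\log N'\rfloor$. For large $N$, we have $1\le q\le r$ and $r/q\le4\log N$. A $q\times r$ standard Gaussian matrix has spectral norm above $\sqrt q+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

Take $t=2\sqrt r$, and take a union bound over the at most $(N')^q\le e^r$ sets of $q$ rows. With probability at least $1-e^{-r}$, every submatrix of $V$ with at most $q$ rows has spectral norm at most $4\sqrt r$. Fix a $V$ with this property and (8). In particular, $\|v_j\|\le4\sqrt r$ for all $j$.

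Given $b\in\mathbb R^{N'}$, sort its entries by magnitude and cut them into blocks of size $q$. The Euclidean norm of each block after the first is at most the $\ell_1$ norm of the preceding block divided by $\sqrt q$. Therefore
$$\|V^\top b\|\le4\sqrt r\,\|b\|+8\sqrt{\log N}\,\|b\|_1. \tag{9}$$

**Step 2: a good sketch rebuilds the vectors $u_i$.** Suppose that $E=H-A^\top B-F$ has $\|E\|_2\le\eta\sqrt{NN'}$, with $A,B,F$ as in the lemma. Write $A^\top B=\sum_{k\le p}a_kb_k^\top$, where $p\le N/16$, $a_k,b_k\ge0$ and $\|b_k\|_1=1$. Put
$$z_k=V^\top b_k,\qquad\Lambda_{ik}=\kappa\,a_k(i)/N' .$$
Then $\sum_k\Lambda_{ik}z_k$ is row $i$ of $\frac\kappa{N'}(H-E-F)V$.

The row norms of $EV$ sum to at most $\sqrt N\|E\|_2\|V\|_F\le4\eta NN'\sqrt r$. The row norms of $FV$ sum to at most $24\eta NN'\sqrt r$. With (8), this gives
$$\sum_i\Big\|u_i-\sum_k\Lambda_{ik}z_k\Big\|\le\frac N{256}+28\kappa\eta\sqrt r\,N<\frac N{64}. \tag{10}$$

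**Step 3: nonnegativity bounds the total weight.** Let $\mu_k=\|a_k\|_1$. The vector $\sum_k\mu_kb_k$ lists the column sums of $A^\top B$. It is nonnegative, and it is bounded entrywise by the column sums of $A^\top B+F=H-E$. Since $\|H-E\|_2\le2\sqrt{NN'}$,
$$\Big\|\sum_k\mu_kb_k\Big\|\le2N\sqrt{N'} .$$
Passing to the $\ell_1$ norm gives $\sum_k\mu_k\le2NN'$. The inner products $\langle b_k,b_{k'}\rangle$ are nonnegative, so also $\sum_k\mu_k^2\|b_k\|^2\le4N^2N'$. By Cauchy–Schwarz,
$$\sum_k\mu_k\|b_k\|\le2N\sqrt{pN'}\le\tfrac12N\sqrt{NN'} .$$

Now use (9) and $rN/N'\le\log N$:
$$\sum_{i,k}\Lambda_{ik}\|z_k\|=\frac\kappa{N'}\sum_k\mu_k\|z_k\|\le\kappa N\Big(2\sqrt{rN/N'}+16\sqrt{\log N}\Big)\le50N\sqrt{\log N}.$$
By (3), this is at most $\frac N{40}\sqrt{r/\log N}$. Together with (10), it contradicts Lemma 5. ∎

## E The Proof of Lemma 7

*Proof.* Before step 4, $p_u=\sum_{t\ge t_u}w_tx_t(u)y_t$ and $q_v=\sum_{t\ge t'_v}w_ty_t(v)x_t$. When both tables cover an entry, step 4 keeps the copy with the earlier entry time. Thus, for all $u$ and $v$,
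$$P_{uv}=\sum_{t\ge\min\{t_u,t'_v\}}w_tx_t(u)y_t(v).$$
The remaining terms are those with $t<t_u$ and $t<t'_v$. This proves the identity.

The total weight added to the counters of $\mathcal T_x$ is $\sum_tw_t\|x_t\|_1^2\le\omega\bar s$. A pruning step with threshold $\xi$ removes at least $(m+1)\xi$ in total, and at most $\xi$ from any one counter. The thresholds therefore sum to at most $\omega\bar s/m$.

All weight added to coordinate $u$ before time $t_u$ has been removed by pruning. This includes the case $t_u=\infty$. Hence, for every $u$,
$$\sum_tw_t\|x_t\|_1x'_t(u)\le\omega\bar s/m .$$
For a unit vector $\theta$, Cauchy–Schwarz gives
$$\sum_tw_t\langle\theta,x'_t\rangle^2\le\sum_u\theta(u)^2\sum_tw_t\|x_t\|_1x'_t(u)\le\frac{\omega\bar s}m .$$
The argument for $y'_t$ is identical. ∎
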